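# EFX Orientations with Charity: Near-Tight Bounds for Hypergraphs of Bounded Rank and Codegree

Claude

*Autonomous unpublished manuscript*

## Abstract

In an orientation, each good may be given only to an agent to whom it is relevant. Orientations that are envy-free up to any good (EFX) need not exist. Kanellopoulos, Nemery, Pergaminelis, Sotiriou and Vasilakis [12] introduced the problem of donating as few goods as possible to charity so that one does, and noted that half of the goods suffice in simple graphs.

We determine the worst-case charity, up to polylogarithmic factors, when each good is relevant to between $2$ and $r$ agents and any two agents share at most $q$ goods. For fixed $r\ge3$ and $q$, and $n$ agents with arbitrary monotone valuations, it is $\tilde\Theta(n^{2-2/r})$. If each good is relevant to exactly $r$ agents, it is $\tilde\Theta(n^{3/2-1/(2r-2)})$. A randomized polynomial-time algorithm attains both upper bounds. For additive valuations $q$ need not be fixed: with $m$ goods, $qn\le m\le qn^2/2$, the worst case for sizes between $2$ and $r$ is $\tilde\Theta(m^{1-2/r}(qn)^{2/r})$. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees charity $n^{2-2/r-\varepsilon}$, even when a complete EFX orientation exists. The exponents come from a bootstrap percolation process that governs which agents can avoid being envied.

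## 1 Introduction

Envy-freeness up to any good (EFX) [6] is a central fairness notion for indivisible goods. Under general monotone valuations a complete EFX allocation may fail to exist [3], but the obstruction is small. Chaudhury, Kavitha, Mehlhorn and Sgouritsa [7] showed that with $n$ agents it suffices to donate $n-1$ goods to *charity*, however many goods there are.

That guarantee allows any agent to receive any good, including goods for which she has no use. Christodoulou, Fiat, Koutsoupias and Sgouritsa [8] proposed a model in which agents are vertices and goods are edges, and an *orientation* gives each edge to one of its endpoints. They also proposed a hierarchy leading from graphs to general instances: each good has at most $r$ endpoints (the *rank*), and two agents share at most $q$ goods (the *codegree*). EFX orientations can fail to exist already on $K_4$.

Kanellopoulos et al. [12] combined these two lines of work. They defined the minimum charity needed for an EFX orientation and computed it on structured multigraphs. This leaves a basic question: *how large can this charity be?* In other words, what replaces $n-1$ when goods must go to their endpoints? We answer this, up to polylogarithmic factors, for loopless instances at every fixed level $(r,q)$ of the hierarchy.

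### 1.1 Related Work

**Allocations.** When goods may go to non-endpoints, complete EFX allocations exist on simple graphs [8] and on hypergraphs of girth at least $4$ [14] for monotone valuations. They also exist on multigraphs for cancelable valuations [1].

**Orientations.** Deligkas et al. [9] proved that EF1 orientations exist on all hypergraphs under monotone valuations. Deciding whether an EFX orientation exists is NP-complete [8], even on very restricted graphs [9, 12]. Such orientations exist on simple bipartite graphs [16], but not on all bipartite multigraphs [2]. Even orientations that are envy-free up to any $k$ goods may fail to exist [11].

**Charity.** Charity was introduced in [5]. The bound $n-1$ of [7] improves to $\lfloor n/2\rfloor-1$ for codegree $1$ [13], again for allocations that need not be orientations. For orientations, the closest earlier result is the observation in [12] that half of the edges suffice in simple graphs, by passing to a bipartite subgraph. We use two ideas from this literature: passing to a minimal envied subset [7], and giving leftover edges to non-envied endpoints [8, 14].

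**Bootstrap percolation.** In hypergraph bootstrap percolation [4, 15], a vertex becomes infected when it is the only uninfected vertex of some edge. Dvir, Gopi, Gu and Wigderson [10] studied a directed version in connection with locally correctable codes. For $k\ge3$, they showed that if each vertex can be infected by linearly many disjoint $k$-sets, then $\tilde O(n^{1-1/(k-1)})$ seeds suffice, and random instances need about that many. Lemmas 1 and 6 are modelled on their work. In particular, we borrow the idea of using random seeds to reduce hyperedges to arcs. Their theorem does not apply directly, because our infection rules must be used in a prescribed order and our seed set must span few edges of the instance.

### 1.2 Our Contributions

Fix integers $2\le a\le r$. Consider instances with $n$ agents and $m$ edges, in which every edge has between $a$ and $r$ endpoints and the codegree is at most $q$. Put
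$$b=\max\{1,r-2\},\qquad \theta=\frac{b}{a+b},\qquad d=\max\Big\{2,\frac{m}{qn}\Big\}.\tag{1}$$

In Section 3 we show that charity $O(qn\,d^{\theta}\log^{2b+2}d+q^2n)$ suffices for all monotone valuations (Theorem 3). The algorithm is randomized and runs in expected polynomial time for fixed $q$. For additive valuations we remove the term $q^2n$, and the expected time is polynomial for every $q$ (Theorem 4). Since $\theta<1$, at each fixed level of the hierarchy almost all goods can be oriented once $m/n$ is large.

In Section 4 we prove a lower bound of $\Omega(qn\,d^{\theta}/\log^{b}d)$, which holds already for symmetric additive valuations (Theorem 8). Table 1 lists the resulting exponents.

| Edge sizes | $\theta$ | Worst-case charity |
|---|---|---|
| between $2$ and $r$, with $r\ge3$ | $1-2/r$ | $\tilde\Theta(n^{2-2/r})$ |
| exactly $r$, with $r\ge3$ | $(r-2)/(2r-2)$ | $\tilde\Theta(n^{3/2-1/(2r-2)})$ |
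| between $a$ and $r$ | $b/(a+b)$ | $\tilde\Theta(n^{1+\theta})$ |

*Table 1: Worst-case charity for $n$ agents with monotone valuations and fixed $a,r,q$ (Corollary 9).*

For $a=2$, we then show that $1+\theta$ is also the best exponent for an additive approximation of the minimum charity, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 10). Lastly, if neither rank nor codegree is bounded, almost all goods may have to be donated (Proposition 11). All our negative results use exponentially large weights.

The exponent arises from a trade-off. An envied agent cannot absorb leftover goods, so if a random $p$-fraction of the agents is envied, up to about $p^am$ edges have nowhere to go. On the other hand, an agent can take a valuable edge without being envied only if its other endpoints hold something better. This is an infection rule, with the envied agents as seeds.

Waiting for an edge whose other endpoints are all seeds would make an agent donate about $p^{-(r-1)}$ of her best edges. For $r\ge3$, chains of infections reduce this to about $p^{-(r-2)}$, and in the worst case no choice of seeds does much better. Balancing $p^am$ against $qnp^{-b}$ gives (1).

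## 2 Preliminaries

We write $[x]=\{1,\dots,x\}$, and $\log$ has base $2$. Implicit constants depend only on $r$ unless other parameters are declared fixed. A tilde hides polylogarithmic factors. Proofs of statements marked $(\star)$ appear in the appendix.

Hypergraphs may have parallel edges. A vertex set *spans* an edge if it contains all of its endpoints. A hypergraph is *linear* if any two edges have at most one common endpoint.

### 2.1 Model and Problem Definitions

An instance consists of a hypergraph $G=(V,E)$, with $n$ agents and $m$ edges, and a valuation $v_i:2^E\to\mathbb R_{\ge0}$ for each agent $i$. Let $E_i$ be the set of edges incident to $i$, and let $E_{ij}=E_i\cap E_j$ for $i\ne j$. Valuations are monotone and satisfy $v_i(\varnothing)=0$ and $v_i(X)=v_i(X\cap E_i)$. Algorithms access them through value queries.

An instance is an *$(a,r,q)$-instance* if every edge has between $a$ and $r$ endpoints and $|E_{ij}|\le q$ for all $i\neq j$. We always assume $2\le a\le r$, so $m\le q\binom n2$, and we use the notation (1). An instance is *symmetric additive* if there are weights $w(e)$ with $v_i(X)=\sum_{e\in X\cap E_i}w(e)$ for all $i$.

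A *partial orientation* is a family of disjoint bundles $X_i\subseteq E_i$. Its *charity* is $m-\sum_i|X_i|$. Agent $j$ *envies* $i$ if $v_j(X_j)<v_j(X_i)$. She *strongly envies* $i$ if $v_j(X_j)<v_j(X_i\setminus\{e\})$ for some $e\in X_i$. The partial orientation is *EFX* if nobody strongly envies anybody. As in [12], the removed edge $e$ may be worthless to $j$, and no condition is placed on the value of the donated edges.

> **Minimum-charity EFX orientation** ([12], extended to hypergraphs)
>
> **Input:** A hypergraph and the valuations of its vertices.
>
> **Task:** Find the smallest charity of a partial EFX orientation.

## 3 Upper Bounds

We first prove a percolation lemma. We then show that it yields a fair orientation from any suitably ordered collection of candidate bundles, and finally we construct such collections.

### 3.1 Contagious Sets

A *schedule* with $T$ rounds is a family of sets $N_{t,i}\subseteq V$, for $t\in[T]$ and $i\in V$, such that $i\in N_{t,i}$, $|N_{t,i}|\le r$, and any two sets with different indices have at most one common element. Given a set $S\subseteq V$ of *seeds*, define the infected sets by
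$$I_0=S,\qquad I_t=I_{t-1}\cup\{i: N_{t,i}\setminus\{i\}\subseteq I_{t-1}\}.$$
We call $S$ *contagious* if $I_T=V$. Adding seeds can only enlarge each $I_t$.

**Lemma 1.** *For every $p\in(0,1]$ there is $T=O(p^{-b}\log^{2b+2}(2/p))$ with the following property. Given any schedule with $T$ rounds, one can sample, in time polynomial in $n$ and $T$, a contagious set $S$ such that*
$$\Pr[A\subseteq S]\le(r+1)p^{|A|}\qquad\text{for all }A\subseteq V\text{ with }|A|\le r.$$

*Proof.* Let $R=\lceil7r\ln(2/p)\rceil$, and let $L$ be the least positive integer with $2^L\ge(L+1)R/p$. Put
$$\sigma=\frac{p}{(L+1)R},\qquad \pi=\sigma^b,\qquad D=\lceil rL/\pi\rceil,\qquad K=D\pi,\qquad T=LD.$$
Both $R$ and $L$ are $O(\log(2/p))$, so $T$ is as claimed. Also, $2^{-L}\le\sigma\le1/6$ and $K\ge rL\ge2$.

Split the rounds into $L$ consecutive *phases* of $D$ rounds each. For every set $N_{t,i}\ne\{i\}$, fix one element other than $i$ as its *head*. The elements other than $i$ and the head form its *tail*, which has size at most $r-2\le b$.

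**One trial.** Sample sets $S_0,\dots,S_L$ by putting each agent in each set independently with probability $\sigma$. A non-singleton set of phase $h$ with tail $Q$ is *open* if $Q\subseteq S_h$ and an independent coin with success probability $\sigma^{b-|Q|}$ succeeds. Each such set is open with probability exactly $\pi$, and two sets with disjoint tails are open independently.

Let $Y_0(i)=\sigma^{-1}\mathbf 1[i\in S_0]$. For $h\ge1$, let $Y_h(i)=1$ if one of the sets of $i$ in phase $h$ is $\{i\}$. Otherwise let
$$Y_h(i)=\frac1K\sum_{N}Y_{h-1}(\mathrm{head}(N)),$$
where the sum is over the open sets of $i$ in phase $h$. Openness in phase $h$ is independent of the variables $Y_{h-1}(\cdot)$. Induction on $h$ therefore gives two facts:

- $\mathbb E\,Y_h(i)=1$.
- If $Y_h(i)>0$ and the seeds include $S_0\cup\dots\cup S_L$, then $i\in I_{hD}$.

**Second moments.** Let $\alpha_h=\max_i\mathbb E[Y_h(i)^2]$. Let $\beta_h$ be the maximum of $1$ and of $\mathbb E[Y_h(i)Y_h(j)]$ over all $i\ne j$. Then $\alpha_0=1/\sigma$ and $\beta_0=1$. We claim that
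$$\alpha_h\le\frac{\alpha_{h-1}}K+\beta_{h-1},\qquad\qquad \beta_h\le\frac{\alpha_{h-1}}D+\Big(1+\frac{r-2}K\Big)\beta_{h-1}.\tag{2}$$
A moment involving a variable that was set to $1$ equals $1$, so we need only consider variables defined by sums.

The sets of one agent $i$ meet only in $i$, so they have distinct heads and disjoint tails. Hence
$$K^2\,\mathbb E[Y_h(i)^2]\le D\pi\,\alpha_{h-1}+D^2\pi^2\beta_{h-1},$$
which is the first inequality.

For the second, expand $K^2\,\mathbb E[Y_h(i)Y_h(j)]$ over pairs $(N,N')$, where $N$ is a set of $i$ and $N'$ is a set of $j$. Any agent is the head of, or lies in the tail of, at most one set of $j$. There are three kinds of pairs.

- At most $D$ pairs have the same head. Their tails are disjoint because $|N\cap N'|\le1$. Each contributes at most $\pi^2\alpha_{h-1}$.
- At most $(r-2)D$ pairs have intersecting tails. Their heads differ, so each contributes at most $\pi\beta_{h-1}$.
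- Each remaining pair contributes at most $\pi^2\beta_{h-1}$, and there are at most $D^2$ of them.

Dividing by $K^2=D^2\pi^2$ proves (2).

We next show by induction that $\alpha_h\le1/\sigma$ and $\beta_h\le(1+1/L)^h<3$ for all $h\le L$. The first inequality in (2) gives $\alpha_h\le1/(2\sigma)+3\le1/\sigma$. Since $\alpha_{h-1}/D\le1/(\sigma D)\le1/K\le\beta_{h-1}/K$, the second gives
$$\beta_h\le\Big(1+\frac{r-1}K\Big)\beta_{h-1}\le\Big(1+\frac1L\Big)\beta_{h-1}.$$
Thus $\alpha_h\le\alpha_{h-1}/2+3$ for every $h\in[L]$, and so $\alpha_L\le2^{-L}/\sigma+6\le7$. By the Cauchy–Schwarz inequality, $\Pr[Y_L(i)>0]\ge1/7$ for every $i$.

**Repetition.** Run $R$ independent trials, and let $S'$ be the union of all sampled sets. Agents belong to $S'$ independently, each with probability at most $(L+1)R\sigma=p$. Let $S''$ consist of the agents that the seeds $S'$ fail to infect. Each agent lies in $S''$ with probability at most $(6/7)^R\le p^r$. The set $S=S'\cup S''$ is contagious, and
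$$\Pr[A\subseteq S]\le p^{|A|}+|A|\,p^r\le(r+1)p^{|A|}.\qquad\square$$

### 3.2 From Drafts to EFX Orientations

Consider pairwise disjoint, possibly empty sets $Z_{t,i}\subseteq E_i$, for $0\le t\le T$ and $i\in V$. We call them *lots*. Let $N_{t,i}$ be the set of agents incident to *every* edge of $Z_{t,i}$, with $N_{t,i}=\{i\}$ if the lot is empty. The *threshold* of agent $i$ is $\tau_i=v_i(Z_{T,i})$. The lots form a *draft of length $T$* if the following hold.

- **(D1)** $v_i(Z_{t,i})\ge v_i(Z_{t',j})$ for all $i,j$ and all $t<t'$.
- **(D2)** $v_j(Z')\le\tau_j$ for every agent $j$ and every proper subset $Z'$ of a lot.
- **(D3)** Any two sets $N_{t,i}$ with different indices have at most one common element.

**Lemma 2.** *There is $T=O(d^\theta\log^{2b+2}d)$ with the following property. From any draft of length $T$ in an $(a,r,q)$-instance, one can compute in expected polynomial time a set $S\subseteq V$ and one lot $X_i$ of each agent $i$ such that:*

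1. *$v_i(X_i)\ge\tau_i$ for all $i$, and the partial orientation $(X_i)_{i\in V}$ is EFX;*
2. *no agent outside $S$ is envied;*
3. *$S$ spans $O(qn\,d^\theta)$ edges of $G$.*

*Proof.* Let $p$ be $d^{-1/(a+b)}$ rounded down to a power of two, and take $T$ from Lemma 1. By (D3), the sets $N_{t,i}$ with $t\ge1$ form a schedule. Sample a contagious set $S$. The expected number of edges that it spans is at most $(r+1)p^am\le(r+1)qn\,d^\theta$. We resample until it spans at most twice this bound, which by Markov's inequality takes at most two attempts in expectation. This gives item 3.

Let $t(i)$ be the least $t$ with $i\in I_t$, and put $X_i=Z_{t(i),i}$. By (D1), $v_i(X_i)\ge\tau_i$. Together with (D2), this gives item 1.

For item 2, let $i\notin S$ and $j\ne i$. We may assume $X_i\neq\varnothing$. If $j\in N_{t(i),i}$, then $t(j)<t(i)$, and (D1) gives $v_j(X_j)\ge v_j(X_i)$. Otherwise $X_i\cap E_j$ is a proper subset of $X_i$, and (D2) gives $v_j(X_i)\le\tau_j\le v_j(X_j)$. $\square$

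For the rest of this section, $T$ is the number given by Lemma 2.

### 3.3 Algorithm for Monotone Valuations

Letting agents pick their favorite sets in turn would give (D1), but not (D2). To obtain both, we repeatedly find a minimal set that exceeds some agent's threshold and insert it from the top of the draft.

**Theorem 3.** *Every $(a,r,q)$-instance with monotone valuations has a partial EFX orientation with charity*
$$O\big(qn\,d^\theta\log^{2b+2}d+q^2n\big).$$
*One can be found in expected time $2^q(n+m)^{O(1)}$.*

*Proof.* Call a set of edges *local* if it is contained in some $E_{jk}$. Order the *positions* $(t,i)$ lexicographically. We maintain a draft whose lots are local and which satisfies the following strengthening of (D1):

> **(D1′)** The agent at each position weakly prefers its lot to the lot at every later position.

An edge is *blocked* if two of its endpoints lie in a common set $N_{t,i}$. The unblocked edges form the *pool* $P$. Since lots are local, all their edges are blocked. At most $\binom r2qn(T+1)$ edges are blocked at any time.

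**Building the draft.** Initially all lots are empty. While some local subset of $P$ is worth more than $\tau_j$ to some agent $j$, choose a set $Z$ that is inclusion-minimal among all such sets, over all agents. It is nonempty.

Scan the positions in order while carrying a set, initially $Z$. At position $(t,i)$, exchange the carried set with $Z_{t,i}$ if $i$ strictly prefers the carried set. After the last position, drop the carried set and recompute the thresholds and the pool.

We check that a scan preserves the invariants.

- The value of each position to its agent does not decrease. In particular, thresholds do not decrease. Together with the minimality of $Z$, this preserves (D2).
- Suppose that $i$ takes a set $C$. By (D1′) before the scan, $v_i(C\cap E_i)=v_i(C)$ exceeds her old threshold. The set $C$ is $Z$ or an old lot, so none of its proper subsets exceeds that threshold. Hence $C\subseteq E_i$.
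- The agent at a position keeps the better of the old lot and the set carried there. Every set that ends up at a later position is one of these two or an old lot from a later position. This preserves (D1′).
- The edges of $Z$ were unblocked. Thus $Z$ is disjoint from all old lots, and at most one common endpoint of its edges lies in any old set $N_{t,i}$. This preserves disjointness and (D3).

Every scan makes an exchange: if $v_j(Z)>\tau_j$, then one occurs at position $(T,j)$ at the latest. So every scan strictly improves some position. There are at most $n^22^q$ local sets, and hence at most $n^32^q(T+1)$ scans. To find $Z$, it suffices by monotonicity to test the sets $P\cap E_{jk}$ and then delete edges one at a time. At termination,
$$v_j(P\cap E_{ij})\le\tau_j\qquad\text{for all }i\ne j.\tag{3}$$

**Orienting the pool.** Apply Lemma 2 to obtain $S$ and $(X_i)$. For every pair $i\ne j$ with $X_i\cap E_j\ne\varnothing$, donate all edges of $P\cap E_{ij}$. Since $|X_i|\le q$, this donates at most $(r-1)q^2n$ edges. Donate also the pool edges spanned by $S$. Give each remaining pool edge to any one of its endpoints outside $S$, and call the resulting bundles $X_i'$.

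No agent's value has decreased, and the bundles of agents in $S$ are unchanged. Hence no agent in $S$ is strongly envied. Now let $i\notin S$ and $j\ne i$.

- If $X_i\cap E_j\ne\varnothing$, then $X_i'\cap E_j=X_i\cap E_j$, and $j$ does not envy $i$ by item 2 of Lemma 2.
- Otherwise $X_i'\cap E_j\subseteq P\cap E_{ij}$, and $j$ does not envy $i$ by (3) and item 1 of Lemma 2.

The partial orientation is therefore EFX. Its charity is at most
$$\binom r2qn(T+1)+(r-1)q^2n+O(qn\,d^\theta).\qquad\square$$

### 3.4 Algorithm for Additive Valuations

For additive valuations, lots can be single edges, and $q$ further rounds of picking replace condition (3).

**Theorem 4.** *Every $(a,r,q)$-instance with additive valuations has a partial EFX orientation with charity $O(qn\,d^\theta\log^{2b+2}d)$. One can be found in expected polynomial time.*

*Proof.* Initially every edge is *available*. In each of the rounds $0,\dots,T+q$, the agents take turns picking a most valuable available incident edge, if one exists. A picked edge becomes unavailable. In rounds $0,\dots,T+1$, so does every edge that has at least two endpoints in common with the picked edge. Let $P$ be the set of edges that are still available at the end. Then
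$$|E\setminus P|\le\binom r2qn(T+2)+qn.$$

The picks of rounds $0,\dots,T$ form a draft. Indeed, (D1) follows from the picking rule, (D2) holds because lots have at most one edge, and (D3) follows from the removal rule. Apply Lemma 2 to obtain $S$ and $(X_i)$. Let $B_i$ consist of the picks of $i$ in rounds $T+1,\dots,T+q$.

Each agent $i\in S$ receives whichever of $X_i$ and $B_i$ she values more. Each agent $i\notin S$ receives $X_i\cup B_i$. Every edge of $P$ that is not spanned by $S$ goes to an endpoint outside $S$. The charity is as claimed, and every agent $j$ has value at least $\max\{v_j(X_j),v_j(B_j)\}$.

An agent of $S$ who receives $X_i$ has at most one edge, so she is not strongly envied. Let $i$ be any other agent, let $j\ne i$, and let $W\subseteq E_{ij}$ be the part of the bundle of $i$ that is incident to $j$. We show that $j$ does not envy $i$.

*Case 1: $W$ contains an edge picked in a round $t\le T+1$.* Let $e$ be the earliest such edge. Picking $e$ made all of $E_{ij}$ unavailable, so $W=\{e\}$. If $e\in X_i$, then $i\notin S$, and $v_j(W)\le v_j(X_j)$ by Lemma 2. Otherwise $e$ was picked in round $T+1$. It was then available when $j$ picked $X_j$, and the same inequality holds.

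*Case 2: $W$ contains no such edge.* List $W$ as $e_1,\dots,e_k$ in order of picking, with the edges of $P$ last. Here $k\le q$. Agent $i$ picks at most once per round, so $e_h$ was picked in round $T+1+h$ or later, or lies in $P$. It was therefore available at the turn of $j$ in round $T+h$. Summing over $h$ gives $v_j(W)\le v_j(B_j)$. $\square$

## 4 Lower Bounds and Hardness Results

We begin with two properties of steeply decreasing weights.

**Observation 5.** *Consider a symmetric additive instance whose weights are distinct powers of two. In every partial EFX orientation:*

1. *an envied agent holds exactly one edge;*
2. *if a non-envied agent holds an edge $e$, then every other endpoint of $e$ holds an edge heavier than $e$.*

*Proof.* Each edge outweighs all lighter edges combined, which gives item 2. If $j$ envies $i$, then the heaviest edge of $(X_i\cap E_j)\cup X_j$ lies in $X_i$ and alone outweighs $X_j$. Removing any other edge from $X_i$ would preserve the envy. This gives item 1. $\square$

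For a hypergraph $H$ and a vertex set $S$, the *closure* $\mathrm{cl}_H(S)$ is obtained from $S$ by repeatedly adding a vertex that is the only endpoint of some edge outside the current set. We write $|H|$ for the number of edges of $H$.

### 4.1 A Nearly Matching Lower Bound

We superimpose two hypergraphs. The first forces many donations when few agents are envied, and the second forces many donations otherwise.

**Lemma 6 $(\star)$.** *Fix $r\ge2$. For all sufficiently small $p>0$ and all $n\ge p^{-(b+2)}$, there is a linear $r$-uniform hypergraph $H$ on $n$ vertices such that:*

1. *$|H|\le np^{-b}$ and $|H|=\Omega\big(np^{-b}/\log^b(1/p)\big)$;*
2. *for every set $S$ with $|S|\le pn$, the set $\mathrm{cl}_H(S)$ spans at most $|H|/4$ edges.*

*Moreover, a randomized algorithm running in time polynomial in $n$ outputs a linear $r$-uniform hypergraph that has both properties with probability at least $4/5$.*

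**Lemma 7 $(\star)$.** *Fix $a\ge2$. There is $c>0$ such that, whenever $0<p\le c$ and $p^{-a}\le d\le cn$, there is a linear $a$-uniform hypergraph $F$ on $n$ vertices with $|F|\le dn/2$ in which every set of $\lfloor pn\rfloor$ vertices spans at least $p^adn/20$ edges.*

**Theorem 8.** *Fix $2\le a\le r$. There is $c>0$ such that, for all $n$, $q$ and $d$ with $1/c\le d\le cn$, some symmetric additive $(a,r,q)$-instance with $n$ agents and at most $qdn$ edges has minimum charity $\Omega(qn\,d^\theta/\log^bd)$.*

*Proof.* Let $p=d^{-1/(a+b)}$. For small $c$, both lemmas apply and give hypergraphs $H$ and $F$ on the same $n$ vertices. We have $|H|\le nd^\theta\le dn/2$ and $p^ad=d^\theta$.

**Construction.** The edges of $F$ cover an $O(c)$-fraction of all vertex pairs. If we relabel the vertices of $H$ uniformly at random, then for small $c$ each edge of $H$ contains a covered pair with probability at most $1/2$. Fix a relabeling in which at least $|H|/2$ edges contain no covered pair, and let $H'$ consist of those edges. Then $H'\cup F$ is linear.

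Replace every edge of $H'\cup F$ by $q$ parallel copies. Call the copies of edges of $H'$ *heavy*. Assign distinct powers of two as weights, giving the largest ones to the heavy edges. This is an $(a,r,q)$-instance with at most $qdn$ edges.

Fix a partial EFX orientation, and let $S$ be its set of envied agents. By Observation 5, the agents of $S$ hold at most $n$ edges in total.

**Many envied agents.** Suppose that $|S|>pn$. Then $S$ spans at least $qn\,d^\theta/20$ copies of edges of $F$. Only agents of $S$ can hold them, so the charity is at least $qn\,d^\theta/20-n$.

**Few envied agents.** Suppose that $|S|\le pn$. We claim that the holder of any allocated heavy edge $e$ lies in $\mathrm{cl}_H(S)$, and prove this by induction in decreasing order of weight. The claim is immediate if the holder is in $S$. Otherwise, by Observation 5, every other endpoint of $e$ holds a heavier edge and so lies in $\mathrm{cl}_H(S)$. The holder then lies in the closure too. The argument also shows that every heavy edge held by an agent outside $S$ is spanned by $\mathrm{cl}_H(S)$.

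By Lemma 6, at least $|H|/4$ edges of $H'$ are not spanned by $\mathrm{cl}_H(S)$. Their copies can be held only by agents of $S$, so the charity is at least $q|H|/4-n$.

In both cases the charity is $\Omega(qn\,d^\theta/\log^bd)$, since $d\ge1/c$ is large. $\square$

**Corollary 9.** *Fix $2\le a\le r$, and let $n$ be sufficiently large.*

1. *For fixed $q$, the largest minimum charity of a monotone $(a,r,q)$-instance with $n$ agents is $\tilde\Theta(n^{1+\theta})$.*
2. *For all $q$ and $qn\le m\le qn^2/2$, the largest minimum charity of an additive $(a,r,q)$-instance with $n$ agents and at most $m$ edges is $m^\theta(qn)^{1-\theta}$, up to factors polylogarithmic in $d$.*

*Proof.* The upper bounds follow from Theorems 3 and 4, using $d\le n$ for item 1. The lower bound in item 1 is Theorem 8 with $d=cn$.

For item 2, Theorem 8 applies directly if $1/c\le m/(qn)\le cn$. Above this range, apply it with $d=cn$. Below this range, apply it with $d=1/c$ to $\lfloor cn\rfloor$ agents and add isolated agents. $\square$

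### 4.2 Hardness of Approximating the Minimum Charity

For fixed $r$ and $q$, Theorem 3 approximates the minimum charity within additive error $\tilde O(n^{1+\theta})$. For $a=2$, we show that this exponent cannot be improved, even when the optimum is zero. Recall that in this case $1+\theta=2-2/r$ for $r\ge3$.

**Theorem 10.** *Fix $r\ge2$ and $\varepsilon>0$, and let $\theta=b/(b+2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes symmetric additive $(2,r,1)$-instances with minimum charity $0$ from those with minimum charity greater than $n^{1+\theta-\varepsilon}$.*

*Proof.* We give a randomized reduction from 3-Coloring. Let $\Gamma$ be a graph with $\nu$ vertices, where we may assume that $\nu$ is large. For a large integer constant $C$, put $p=\nu^{-C}$ and $k=p^{-(b+2)}$. Sample a hypergraph $H$ on $k$ vertices by Lemma 6. The instance will have $n=7k\nu$ agents.

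**Construction.** For each vertex $u$ of $\Gamma$, build a *block* as follows. Take a copy of $H$ and give its edges the weights $n2^t$, for $0\le t<|H|$. To each vertex $x$ of the copy, attach three paths $x,x^\ell,y^\ell$, for $\ell\in[3]$, whose edges have weight $n2^{|H|}$. These seven vertices and six edges form the *spider* of $x$. Give $x^\ell$ and $y^\ell$ the color $\ell$, and give $x$ the color $1$.

For each edge $uu'$ of $\Gamma$, join every agent in block $u$ to every agent of the same color in block $u'$ by an edge of weight $1$. Call these edges *links*. The resulting hypergraph is linear, and all weights have polynomially many bits.

**Completeness.** Let $\chi$ be a proper 3-coloring of $\Gamma$. In each spider of block $u$, call $y^{\chi(u)}$ the *root* and $x^{\chi(u)}$ the *gate*. Orient each spider away from its root, so that every other agent receives exactly one spider edge. Orient the copies of $H$ arbitrarily. Since $\chi$ is proper, each link has at most one endpoint that is a root or a gate. Orient it towards a root, away from a gate, and arbitrarily otherwise.

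A non-root agent holds an edge of maximum weight and is incident to at most one edge of any other bundle. She therefore envies nobody. A root holds all her incident edges except the one held by her gate, and the gate holds nothing else. The orientation is thus complete and EFX.

**Soundness.** Suppose that $\Gamma$ is not 3-colorable and that $H$ has both properties of Lemma 6. Fix a partial EFX orientation. By linearity, an envious agent values only one edge of the envied bundle. Hence every envied agent holds exactly one edge.

Let $S_u$ be the set of vertices $x$ in the copy of $H$ in block $u$ whose spider contains an envied agent. If $x$ holds a spider edge $xx^\ell$, then $x\in S_u$. Indeed, either $x^\ell$ does not hold $x^\ell y^\ell$ and envies $x$, or she holds it and is envied by $y^\ell$.

Suppose that a non-envied agent holds an edge $e$ of this copy of $H$. At any endpoint, the lighter edges of $H$ and the links together weigh less than $e$. So every other endpoint of $e$ holds a heavier edge of $H$, or holds a spider edge and lies in $S_u$. The induction in the proof of Theorem 8 now shows that every such edge $e$ is spanned by $\mathrm{cl}_H(S_u)$. Consequently, if $|S_u|\le pk$ for some $u$, the charity is at least $3|H|/4-k$.

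Otherwise every block $u$ contains at least $s=\lceil pk/3\rceil$ envied agents of some common color $\chi(u)$. Some edge $uu'$ of $\Gamma$ has $\chi(u)=\chi(u')$. Choose $s$ such agents in each of these two blocks. They span $s^2$ links and hold $2s$ edges, so the charity is at least $s^2-2s$.

Since $kp^{-b}=(pk)^2=k^{1+\theta}$, the charity is $\Omega(k^{1+\theta}/\log^bk)$ in both cases. As $n\le7k^{1+1/C}$, this exceeds $n^{1+\theta-\varepsilon}$ for large $C$ and $\nu$. The reduction fails with probability at most $1/5$, which proves the theorem. $\square$

### 4.3 Unrestricted Hypergraphs

Without bounds on rank and codegree, not even a constant fraction of the goods can be guaranteed.

**Proposition 11.** *For every $n=2^k$ with $k\ge1$, there is a symmetric additive instance with $n$ agents and $n\log n$ edges in which every partial EFX orientation allocates at most $3n$ edges.*

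*Proof.* For each $h\in[k]$, split $[n]$ into consecutive intervals of length $2^h$. On each interval, place $2^h$ parallel edges whose endpoints are all the agents of that interval. Assign distinct powers of two as weights, with longer intervals carrying heavier edges.

By Observation 5, envied agents hold at most $n$ edges in total. Let $i$ be a non-envied agent with a nonempty bundle, let $e$ be her heaviest edge, and let $C_i$ be its interval. Every other agent $j\in C_i$ holds an edge heavier than $e$. The interval of that edge contains $C_i$, so $i$ envies $j$.

Thus $i$ is the only non-envied agent in $C_i$. Any two of the intervals are nested or disjoint, so the intervals $C_i$ are pairwise disjoint. Finally, $|X_i|\le2+4+\dots+|C_i|<2|C_i|$, so non-envied agents hold at most $2n$ edges in total. $\square$

## 5 Conclusion

We determined the exponent of the charity required for EFX orientations of loopless hypergraphs, for every fixed rank and codegree and arbitrary monotone valuations. When edges of size two are allowed, the same exponent is the threshold for additive approximation of the minimum charity, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

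Several questions remain. Our upper and lower bounds differ by polylogarithmic factors, and we do not know the right ones. For monotone valuations, the term $q^2n$ in Theorem 3 is absorbed by the main term when $q\le d^\theta$, and we do not know whether it can always be removed. Lastly, can every instance orient an $\Omega(1/\log n)$-fraction of its goods while satisfying EFX, matching Proposition 11?

## References

1. M. Afshinmehr, A. Ashuri, P. Mahmoudkhan, K. Mehlhorn, A. M. Shahrezaei. EFX allocations exist on multi-graphs. arXiv:2606.18665, 2026.
2. M. Afshinmehr, A. Danaei, M. Kazemi, K. Mehlhorn, N. Rathi. EFX allocations and orientations on bipartite multi-graphs: A complete picture. arXiv:2410.17002, 2024.
3. H. Akrami, S. Mackenzie, A. Mayorov, K. Mehlhorn, S. Srinivas, M. Suzuki, C. Weidenbach. EFX need not exist. arXiv:2604.18216, 2026.
4. J. Balogh, B. Bollobás, R. Morris, O. Riordan. Linear algebra and bootstrap percolation. arXiv:1107.1410, 2011.
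5. I. Caragiannis, N. Gravin, X. Huang. Envy-freeness up to any item with high Nash welfare: The virtue of donating items. EC 2019.
6. I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 2019.
7. B. R. Chaudhury, T. Kavitha, K. Mehlhorn, A. Sgouritsa. A little charity guarantees almost envy-freeness. *SIAM Journal on Computing*, 2021.
8. G. Christodoulou, A. Fiat, E. Koutsoupias, A. Sgouritsa. Fair allocation in graphs. EC 2023.
9. A. Deligkas, E. Eiben, T.-L. Goldsmith, V. Korchemna. EF1 and EFX orientations. IJCAI 2025.
10. Z. Dvir, S. Gopi, Y. Gu, A. Wigderson. Spanoids – an abstraction of spanning structures, and a barrier for LCCs. arXiv:1809.10372, 2018.
11. A. Filos-Ratsikas, G. Kalantzis, F. Wang. Approximate envy-free allocations up to any $k$ goods. arXiv:2605.10371, 2026.
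12. S. Kanellopoulos, E. Nemery, C. Pergaminelis, M. M. Sotiriou, M. Vasilakis. EF(X) orientations: A parameterized complexity perspective. arXiv:2512.25033, 2025.
13. A. Kaviani, M. Seddighin, A. M. Shahrezaei. Almost envy-free allocation of indivisible goods: A tale of two valuations. arXiv:2407.05139, 2024.
14. T. Lianeas, A. Sgouritsa, M. M. Sotiriou. EFX allocation in (multi)hypergraphs. arXiv:2608.03171, 2026.
15. N. Morrison, J. A. Noel. A sharp threshold for bootstrap percolation in a random hypergraph. arXiv:1806.02903, 2018.
16. J. A. Zeng, R. Mehta. On the structure of EFX orientations on graphs. arXiv:2404.13527, 2024.

## A Deferred Proofs

Both random constructions draw vertex sets of a fixed size independently and uniformly. A draw is *kept* if it has at most one vertex in common with every earlier draw. The kept draws always form a linear hypergraph. Below, $\mathrm e$ is the base of the natural logarithm.

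### A.1 Proof of Lemma 6

For $r=2$, take as many vertex-disjoint cliques of order $\lfloor1/(8p)\rfloor$ as possible. There are at least $4pn$ of them, and property 1 holds. A set $S$ with $|S|\le pn$ meets at most a quarter of the cliques, and its closure meets no others. This gives property 2.

Now let $r\ge3$, so that $b=r-2$. Put
$$\lambda=\ln(1/p),\qquad s=\lfloor pn\rfloor,\qquad k=\lceil\lambda pn\rceil,\qquad \rho=\frac{s+k}n,\qquad M=\Big\lfloor\frac{n}{500\rho^{b}}\Big\rfloor.$$
For small $p$ we have $\mathrm ep\le\lambda p\le\rho\le2k/n\le3\lambda p<1$ and $k\le M/8$. Draw $M$ sets of size $r$, and let $H$ consist of the kept draws.

Each draw is discarded with probability $O(M/n^2)$. This is $O(p^2)$, because $n\ge p^{-(b+2)}$ and $\rho\ge p$. By Markov's inequality, $|H|\ge M/2$ with probability at least $9/10$. This event implies property 1.

We have $M/k\le\rho^{-(r-1)}/250$ and $(\mathrm e/\rho)^s\le p^{-s}\le\mathrm e^k$. Hence the probability that some set of $s+k$ vertices contains $k$ draws is at most
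$$\binom n{s+k}\binom Mk\rho^{rk}\le\Big(\frac{\mathrm e}\rho\Big)^{s+k}\Big(\frac{\mathrm eM}k\Big)^k\rho^{rk}\le\Big(\frac{\mathrm e}\rho\Big)^s\Big(\frac{\mathrm e^2}{250}\Big)^k\le\Big(\frac{\mathrm e^3}{250}\Big)^k\le\frac1{10}.$$
So with probability at least $4/5$, we have $|H|\ge M/2$ and every set of at most $s+k$ vertices spans fewer than $k$ edges. Assume that both hold.

Since closure is monotone, it suffices to check property 2 for $|S|=s$. Each vertex added to the closure completes an edge that was not spanned before. If $k$ vertices were added, we would obtain a set of $s+k$ vertices spanning at least $k$ edges. Thus $|\mathrm{cl}_H(S)|<s+k$, and the closure spans fewer than $k\le|H|/4$ edges. $\square$

### A.2 Proof of Lemma 7

Draw $M=\lfloor dn/2\rfloor$ sets of size $a$, and let $F$ consist of the kept draws. Put $s=\lfloor pn\rfloor$. The hypotheses give $pn\ge nd^{-1/a}\ge\sqrt n$, and $n$ is large when $c$ is small.

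Fix a set $U$ of $s$ vertices. Say that a draw *touches* $U$ if it contains at least two vertices of $U$, and put
$$x=\frac{\binom s2}{2\binom a2^2}.$$
The expected number of draws that touch $U$ is at most $M\binom a2\binom s2/\binom n2=O(c)\,x$. This is at most $x/6$ for small $c$. By the Chernoff bound, more than $x$ draws touch $U$ with probability at most $2^{-x}$.

Condition on the draws made so far, and suppose that at most $x$ of them touch $U$. They cover at most $x\binom a2$ pairs inside $U$, so at least half of the $a$-subsets of $U$ contain no covered pair. The next draw is therefore kept and contained in $U$ with probability at least $\frac12\binom sa/\binom na\ge p^a/4$.

Call a draw *successful* if it is kept and contained in $U$, or if more than $x$ earlier draws touch $U$. The number of successes stochastically dominates a binomial variable with parameters $M$ and $p^a/4$. By the Chernoff bound again, $U$ spans fewer than $Mp^a/8$ edges of $F$ with probability at most
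$$2^{-x}+\exp(-Mp^a/32).$$

It remains to take a union bound over $U$. Since $x=\Omega(s^2)$ and $s\ge\lfloor\sqrt n\rfloor$, we have $\binom ns2^{-x}<1/2$ for large $n$. For small $p$ we have $\binom ns\le(\mathrm e/p)^{pn}\le\exp(n/200)$, while $Mp^a\ge n/3$ because $d\ge p^{-a}$. Hence $\binom ns\exp(-Mp^a/32)<1/2$ as well. With positive probability, every set of $s$ vertices spans at least $Mp^a/8\ge p^adn/20$ edges. $\square$
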